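# The Statistical Price of Envy-Freeness in Multi-Sided Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can protect its items and users by promising each a fraction of what it would receive under a fair benchmark. When preferences are unknown, the benchmark must be learned. The existing guarantee, for markets of fixed size, is a time-averaged regret of order $T^{-1/3}$ for every sufficiently regular fairness notion. We show that in large markets the fairness notion determines the exponent. With $d$-dimensional preferences, the minimax regret is $\tilde\Theta((d/T)^{1/3})$ for maxmin and Kalai–Smorodinsky fairness, but $\tilde\Theta((d/T)^{1/5})$ for Nash bargaining. The slower rate is forced by two axioms: no envy-free and Pareto-optimal benchmark can be learned faster. For fixed $d$, we also find the optimal trade-off between regret, market size and slack in these axioms. The results rest on a sharp bound for the sensitivity of envy-free, efficient division rules to errors in preferences.

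## 1. Introduction

A recommendation platform divides its users' attention among competing items, and it has its own revenue at stake. Chen et al. (2023) proposed a way to reconcile these interests. The platform chooses a fairness notion, which assigns each stakeholder an entitlement. It then maximizes revenue while delivering a fixed fraction of every entitlement. For $N$ items and $M$ user types, their algorithm FORM has revenue and fairness regrets $\tilde O(MN^{1/3}T^{-1/3})$, provided the fair solution is locally Lipschitz and the horizon $T$ is large enough for the instance.

This guarantee suggests that the choice of fairness notion has no effect on the speed of learning. Real catalogues, however, are large relative to the available data, and preferences are learned through low-dimensional features. We ask two questions about that regime: (1) *How fast can a large platform learn to honor a given fairness notion?* (2) *Which properties of the notion determine the answer?* Our contributions are as follows.

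1. **Optimal rates that separate the standard notions.** Maxmin and Kalai–Smorodinsky (K-S) fairness have minimax regret $\tilde\Theta((d/T)^{1/3})$. Nash bargaining has minimax regret $\tilde\Theta((d/T)^{1/5})$. The separation already appears with $O(d^{4/5}T^{1/5})$ items and types. One algorithm attains all of these rates, with no Lipschitz or uniqueness assumption on the fair allocation.

2. **An impossibility theorem.** Every envy-free and Pareto-optimal benchmark forces regret $\Omega((d/T)^{1/5})$. Either axiom alone is compatible with $\tilde O((d/T)^{1/3})$.

3. **The value of relaxing the axioms.** Suppose both axioms may fail by a factor $1+\xi$. For fixed $d$, the best benchmark and algorithm together have regret
$$\tilde\Theta\Big(\big(\min\{N^2,\ 1/\xi,\ T^{2/5}\}/T\big)^{1/3}\Big).$$

4. **Sharp stability bounds for fair division.** Under any envy-free and Pareto-optimal rule, an error $\varepsilon$ in preferences can move the outcomes by $\Omega(\min\{N\varepsilon,\sqrt\varepsilon\})$. Nash bargaining matches this bound, so it is the most stable such rule up to a constant.

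### 1.1. Related Works

**Fairness in recommender systems.** Our framework is that of Chen et al. (2023), who give no regret lower bound. Patro et al. (2020) and Greenwood et al. (2024) study item and user fairness offline. Saito and Joachims (2022) and Tomita and Yokoyama (2026) advocate Nash welfare because it combines envy-freeness with efficiency. We quantify the learning cost of that combination.

**Constrained learning with bandit feedback.** Sinha et al. (2021) prove a $T^{-1/3}$ lower bound when a quality constraint refers to the unknown best arm. Our lower bounds use their observation that learning a benchmark can require costly actions. Procaccia et al. (2024) obtain the tight rate $\tilde\Theta(T^{-1/3})$ when the allocation played must itself be envy-free, in a market of fixed size. Sarkar et al. (2026) show that the choice of welfare function changes the dependence on the number of arms. Xue et al. (2026) find slow rates for Lipschitz-fair contextual bandits, caused by learning a decision boundary. None of these works gives a lower bound over an axiomatic class of benchmarks.

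**Stability of market equilibria.** Nash bargaining coincides here with competitive equilibrium from equal incomes (Eisenberg and Gale 1959, Varian 1974). Its continuity is studied by Megiddo and Vazirani (2007), and its monotonicity in resources by Segal-Halevi and Sziklai (2019). Kroer et al. (2022) show that valuation errors affect envy and efficiency only linearly. We show that the outcomes themselves are much more sensitive. Our construction uses a Hotelling (1929) line. It is a quantitative relative of Varian's (1976) result that, with a continuum of smoothly varying tastes, envy-freeness and efficiency force equal incomes. Deriving statistical rates from a modulus of continuity follows Donoho and Liu (1991).

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(v)^+=\max\{v,0\}$. The letters $C,c$ denote positive constants that depend only on the parameter $a$ below and, in lower bounds, on $\delta^{\mathtt I}$. A tilde hides powers of $L=\log(2NMT)$.

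### 2.1. Platform's Recommendation Problem

There are $N\ge2$ items and $M$ user types. A *market* is a pair $\theta=(p,y)$. A type-$j$ user arrives with probability $p_j$ and, if shown item $i$, buys it with probability $y_{ij}\in[a,1-a]$. Here $a\in(0,1/4]$ is fixed.

An *allocation* $x$ shows item $i$ to type $j$ with probability $x_{ij}$, where $\sum_i x_{ij}=1$. Item outcomes are market shares, and revenue is their weighted sum:
$$O_i(x)=\sum_j p_jy_{ij}x_{ij},\qquad \mathrm{rev}(x)=\sum_i r_iO_i(x),\qquad r_i\in[0,1].$$
User utilities are $U_{ij}=\upsilon(y_{ij})$, for a known 1-Lipschitz function $\upsilon$ with values in $[0,1]$.

**Definition 1 (Rule).** A *rule* assigns to each market a vector of *entitlements* $u\in\mathbb R_+^N$ such that $u\le O(f)$ for some allocation $f$.

In Chen et al. (2023), $u=O(f)$ for a maximizer $f$ of a social welfare function. Given fairness levels $\delta^{\mathtt I},\delta^{\mathtt U}\in[0,1]$, the total shortfall of $x$ is
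$$V(x)=\sum_i\big(\delta^{\mathtt I}u_i-O_i(x)\big)^++\sum_jp_j\Big(\delta^{\mathtt U}\max_iU_{ij}-\sum_iU_{ij}x_{ij}\Big)^+ .$$
Their fair recommendation problem is
$$\mathrm{rev}^\star=\max_x\ \mathrm{rev}(x)\quad\text{s.t.}\quad V(x)=0.\tag{FAIR}$$
We assume it is feasible, as it is whenever $\delta^{\mathtt I}+\delta^{\mathtt U}\le1$.

### 2.2. Item-Fair Benchmarks

**Maxmin and K-S.** Let $b_i=1$ for maxmin and $b_i=\sum_jp_jy_{ij}$ for K-S. Then $u=\lambda b$, where $\lambda$ is the largest number such that $\lambda b\le O(x)$ for some $x$.

**Nash bargaining.** Here $u=O(f)$, where $f$ maximizes $\sum_i\log O_i$.

**Smoothed Nash bargaining.** For $\xi\in(0,1]$, put $q=\log N/\log(1+\xi)\ge1$. Let $w>0$ minimize
$$F(w)=\sum_jp_j\pi_j(w)-\frac1N\sum_i\log w_i,\qquad \pi_j(w)=\big\|(w_iy_{ij})_{i\in[N]}\big\|_q,\tag{1}$$
and set $u_i=1/((1+\xi)Nw_i)$. This is the dual Eisenberg–Gale program with a maximum replaced by a $q$-norm, as in markets with constant elasticity of substitution.

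**Definition 2 (Envy-free and Pareto-optimal rules).** For $\xi\ge0$, a rule is *$\xi$-EFPO* if in every market there is an allocation $f$ with $u\le O(f)$ such that:

- **(EF)** $\sum_jp_jy_{kj}f_{ij}\le(1+\xi)u_k$ for all items $i,k$.
- **(PO)** No allocation $x$ has $O_i(x)>(1+\xi)u_i$ for every $i$.

At $\xi=0$, condition (EF) says that no item would sell more with another item's audience, and (PO) is weak Pareto optimality.

### 2.3. Stability of a Benchmark

**Definition 3 (Modulus).** Markets $(p,y)$ and $(p',y')$ are *$(\varepsilon,\kappa)$-close* if the types with $\max_i|y_{ij}-y'_{ij}|\le\varepsilon$ satisfy $\sum_j\min\{p_j,p_j'\}\ge1-\kappa$. A rule has *modulus* $\omega$, where $\omega(\varepsilon)\ge\varepsilon$, if
$$\|u-u'\|_1\le C\big(\omega(\varepsilon)+\kappa\big)$$
for all such pairs with $\varepsilon\le1$.

**Theorem 1 (Stability of the standard rules).**

(a) Maxmin and K-S have modulus $\varepsilon$.

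(b) Nash bargaining is $0$-EFPO and has modulus $\min\{N\varepsilon,\sqrt\varepsilon\}$.

(c) Smoothed Nash bargaining is $\xi$-EFPO and has modulus $\varepsilon\sqrt{2\log N/\xi}$.

**Theorem 2 (Instability of every EFPO rule).** Let $\nu\ge C$, $0<\varepsilon\le\nu^{-2}$ and $0\le\xi\le\nu^{-2}$. For every $\xi$-EFPO rule there are two markets, with the same $p$ and at most $\nu$ items and $\nu$ types, such that
$$\|y-y'\|_\infty\le\varepsilon\qquad\text{and}\qquad\|u-u'\|_1\ge c\,\nu\varepsilon .$$

Taking $\nu=\min\{N,\xi^{-1/2},\varepsilon^{-1/2}\}$ shows that the better of the two Nash rules is optimally stable, up to $O(\sqrt{\log N})$ in general and up to a constant at $\xi=0$. The proofs are in Appendices A and C.

The idea behind Theorem 2 is geometric. Place $n$ sellers along a street, and let purchase probabilities fall by $\sigma\approx n^{-2}$ per step of distance. Move the users one step to the right on average. Efficiency then forces almost every user to be served from the left. Each seller's right neighbor would therefore do better with that seller's audience, and envy-freeness makes relative outcomes rise by about $\sigma$ per step. These increments add up to $n\sigma\approx\sqrt\sigma$. Moving the users to the left reverses the slope.

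## 3. Fair Online Recommendation in Large Markets

### 3.1. Online Setting and Goals

The platform knows features $\phi_{ij}\in\mathbb R^d$ such that $y_{ij}=\phi_{ij}^\top\beta$ for an unknown $\beta$. The model of Chen et al. (2023) is the case of indicator features, with $d=NM$.

In round $t$, the platform chooses an allocation $x_t$ based on the past. It then observes a type $J_t\sim p$, displays an item according to $x_t$, and observes the purchase decision $z_t\in\{0,1\}$.

**Definition 4 (Regret).** The revenue regret, fairness regret and overall regret are
$$\mathcal R=\frac1T\sum_t\big(\mathrm{rev}^\star-\mathrm{rev}(x_t)\big),\qquad \mathcal R_F=\frac1T\sum_tV(x_t),\qquad \mathrm{Reg}=\max\{\mathbb E\mathcal R,\ \mathbb E\mathcal R_F\}.$$

**Remark 1 (Measuring shortfalls).** Chen et al. use the largest absolute shortfall of an item or user type. All rules in Section 2.2 have $u_i=\Theta(1/N)$, so even a platform that ignores the items has item shortfall $O(1/N)$ in that measure. We therefore sum over items, which for these rules is comparable to averaging relative shortfalls. We weight user types by their frequency.

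### 3.2. Challenges of the Online Setting

**(1) Entitlements are counterfactual.** They depend on displays that an optimal solution of (FAIR) may never make. Each such display costs revenue, and the modulus of the rule determines how many are needed.

**(2) Rare types cannot all be learned.** Uniform accuracy over all types may take too long. This is why Definition 3 allows arbitrary errors on a mass $\kappa$ of users, and why the dependence on $\kappa$ must be linear.

### 3.3. Algorithm Description

The algorithm keeps FORM's idea of solving a relaxed, estimated problem. It replaces randomized exploration with selective sampling, as in Cesa-Bianchi et al. (2009).

We may assume that $d\le NM$, $\|\beta\|_2\le1$ and $\|\phi_{ij}\|_2\le d$. To see this, restrict to the span of the features and choose a basis of features with maximal determinant (Awerbuch and Kleinberg 2008). All coordinates of $\phi_{ij}$ and $\beta$ then lie in $[-1,1]$, and we rescale by $\sqrt d$.

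Let $\Gamma_1=2$ and $\Gamma_t=(\sqrt M+2\sqrt L)/\sqrt{t-1}$ for $t\ge2$. Let $C_0$ be the constant in (5) of Appendix B.

> **Algorithm 1.** *Input:* a rule with modulus $\omega$, and an accuracy $\varepsilon\in(0,1]$.
>
> Set $\Sigma=I$ and $v=0$. For $t=1,\dots,T$:
>
> **(a) Estimate.** Let $\hat p$ be the empirical distribution of past types (arbitrary at $t=1$). Let $\hat y_{ij}$ be $\phi_{ij}^\top\Sigma^{-1}v$, clipped to $[a,1-a]$. The uncertain types are
> $$\mathcal U_t=\big\{j:\ \max_i\|\phi_{ij}\|_{\Sigma^{-1}}>\varepsilon/(2\sqrt L)\big\}.$$
>
> **(b) Relax.** Put $\eta_t=C_0\big(\omega(\varepsilon)+\hat p(\mathcal U_t)+\Gamma_t\big)$. In the market $(\hat p,\hat y)$, let $\hat x_t$ maximize revenue subject to $V(x)\le\eta_t$. If this linear program is infeasible, take any allocation.
>
> **(c) Recommend.** If $J_t\notin\mathcal U_t$, follow $\hat x_t$. Otherwise, display an item whose feature $\phi=\phi_{iJ_t}$ has the largest $\Sigma^{-1}$-norm, and update $\Sigma\leftarrow\Sigma+\phi\phi^\top$ and $v\leftarrow v+z_t\phi$.

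If $p$ is known, use $\hat p=p$ and $\Gamma_t=0$.

### 3.4. Theoretical Analysis

**Theorem 3 (Upper bounds).** For every rule with modulus $\omega$, every market and every $T$, Algorithm 1 satisfies
$$\mathrm{Reg}\le C\Big(\omega(\varepsilon)+\frac{dL^2}{\varepsilon^2T}+\sqrt{\frac{ML}{T}}\Big).$$
The last term is absent if $p$ is known. Apart from that term, the best $\varepsilon$ gives:

| Rule | Regret |
|---|---|
| Maxmin, K-S | $\tilde O\big((d/T)^{1/3}\big)$ |
| Nash | $\tilde O\big(\min\{(d/T)^{1/5},\ (N^2d/T)^{1/3}\}\big)$ |
| Smoothed Nash | $\tilde O\big((d/(\xi T))^{1/3}\big)$ |

The next theorem is our main result.

**Theorem 4 (Lower bounds).** Fix $\delta^{\mathtt I}\in(0,1)$ and $\delta^{\mathtt U}=0$, and let $T\ge d\ge2$. The following hold for every algorithm, even one that knows $p$.

(a) For every $\xi$-EFPO rule with $\xi\le c(d/T)^{2/5}$, some $d$-dimensional instance with $N,M\le Cd^{4/5}T^{1/5}$ has
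$$\mathrm{Reg}\ge c\,(d/T)^{1/5}.$$

(b) For every $\xi$-EFPO rule and every $\nu$ with $C\le\nu\le\min\{\xi^{-1/2},T^{1/5}\}$, some two-dimensional instance with $N,M\le\nu$ has $\mathrm{Reg}\ge c\,(\nu^2/T)^{1/3}$.

(c) For maxmin and for K-S, some $d$-dimensional instance with $N,M\le Cd$ has $\mathrm{Reg}\ge c\,(d/T)^{1/3}$.

The proofs are in Appendices B and D. The lower bounds remain valid if shortfalls may be repaid in later rounds. For an algorithm with no shortfall, they are bounds on lost revenue.

**Corollary 1 (Minimax rates).** In the setting of Theorem 4, consider instances of dimension $d$ with at most $N$ items and $N$ types, where $N$ is polynomially bounded in $T$.

1. If $N\ge Cd^{4/5}T^{1/5}$, the minimax regret is $\tilde\Theta((d/T)^{1/3})$ for maxmin and K-S, and $\tilde\Theta((d/T)^{1/5})$ for Nash bargaining. No $0$-EFPO rule has a faster rate than Nash bargaining.
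2. If $d$ is fixed and $\nu=\min\{N,\xi^{-1/2},T^{1/5}\}\ge C$, the smallest minimax regret among $\xi$-EFPO rules is $\tilde\Theta((\nu^2/T)^{1/3})$.

Both statements also hold for unknown $p$ when $N=O(d^{2/3}T^{1/3})$.

**Remark 2 (Both axioms are needed).** Maxmin is Pareto-optimal and has modulus $\varepsilon$. The uniform allocation $f_{ij}=1/N$ is envy-free, and its outcomes have modulus $\varepsilon$ by (2) below. Theorem 3 gives $\tilde O((d/T)^{1/3})$ for each.

## 4. Conclusion and Future Directions

A large platform cannot have an envy-free benchmark, an efficient benchmark and $T^{-1/3}$ regret all at once. Nash bargaining is statistically optimal if both axioms are kept, and smoothing it gives the optimal compromise for fixed $d$.

Three questions remain open. First, we have not determined the dependence on $d$ for intermediate market sizes and slack. Second, our separation uses $d\ll NM$; in the unstructured model, the optimal dependence on $N$ and $M$ for Nash bargaining is unknown. Third, the results should be extended to assortments and to purchase probabilities near zero.

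# Appendices

## A. Proof of Theorem 1

Fix two $(\varepsilon,\kappa)$-close markets. We may assume $\kappa\le1/2$, since $\|u-u'\|_1\le2$. Let $p^\circ_j=\min\{p_j,p'_j\}$ if $\max_i|y_{ij}-y'_{ij}|\le\varepsilon$, and $p_j^\circ=0$ otherwise. Then
$$|p_jy_{ij}-p'_jy'_{ij}|\le p_j^\circ\varepsilon+(p_j-p_j^\circ)+(p_j'-p_j^\circ).$$
Hence every allocation satisfies
$$\|O(x)-O'(x)\|_1\le\Delta:=\varepsilon+2\kappa.\tag{2}$$

### A.1. Maxmin and K-S

We have $b_i\in[a,1]$, $|b_i-b_i'|\le\Delta$ and $\lambda,\lambda'\le1/(aN)$. Take $x$ with $O(x)\ge\lambda b$, and let $h_i=(\lambda b_i'-O_i'(x))^+$. By (2), $\sum_ih_i\le2\Delta/a$.

Let $x^{(i)}$ show item $i$ to everyone. In the primed market, the allocation
$$\frac{x+\sum_i(h_i/a)\,x^{(i)}}{1+\sum_ih_i/a}$$
delivers at least $\lambda b'/(1+2\Delta/a^2)$. Thus $\lambda-\lambda'\le C\Delta/N$. By symmetry, $|\lambda-\lambda'|\le C\Delta/N$, and so $\|\lambda b-\lambda'b'\|_1\le C\Delta$. This proves (a).

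### A.2. The Nash Rules Are EFPO

We allow $q=\infty$, corresponding to $\xi=0$, in (1). We also allow $p$ to have any total mass in $[1/2,1]$.

The function $F$ is strictly convex and diverges at infinity and at the boundary of the orthant. Its unique minimizer satisfies
$$\sum_jp_j\pi_jf_{ij}=1/N\quad\text{for all }i,\qquad\text{and hence}\qquad\sum_jp_j\pi_j=1.\tag{3}$$
For finite $q$, here $f_{ij}=(w_iy_{ij}/\pi_j)^q$. For $q=\infty$, $f$ is an allocation supported on the pairs with $w_iy_{ij}=\pi_j$.

Since $\pi_j\ge a\pi_{j'}$ for all $j,j'$, equation (3) gives $\pi_j\in[a,2/a]$. It also gives $aw_i\le\min_j\pi_j\le2$. By (3), each $i$ has some $f_{ij}\ge1/N$, so $w_i\ge\pi_jN^{-1/q}\ge a/2$. Therefore
$$w\in[a/2,\,2/a]^N.\tag{4}$$

We now check Definition 2, using $N^{1/q}=1+\xi$ and $w_ky_{kj}\le\pi_j$.

- By Jensen's inequality, $w_iO_i(f)=\sum_jp_j\pi_jf_{ij}^{1+1/q}\ge N^{-1-1/q}$. Thus $u\le O(f)$.
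- We have $w_k\sum_jp_jy_{kj}f_{ij}\le\sum_jp_j\pi_jf_{ij}=1/N$. This is (EF).
- Every $x$ has $\sum_iw_iO_i(x)\le1=(1+\xi)\sum_iw_iu_i$. This gives (PO).

For $q=\infty$, we have $u=O(f)$ and $\sum_iO_i(x)/u_i\le N$ for every $x$. By the AM–GM inequality, $u$ is the Nash outcome.

### A.3. The Nash Rules Are Stable

Write $z=\log w$. By (4), it suffices to bound $\|z-z'\|_1/N$. We move from $(p,y)$ to $(p^\circ,y)$, then to $(p^\circ,y')$, and finally to $(p',y')$.

**Changing the arrival probabilities.** This step uses the lattice argument of Topkis (1978). Let $F^\circ$ and $w^\circ$ correspond to $(p^\circ,y)$. The difference $F-F^\circ$ is nondecreasing in $w$.

Each $\pi_j$ is submodular. For finite $q$ it is a concave function of a separable increasing sum, and $q=\infty$ follows by taking a limit. Hence
$$F(w\wedge w^\circ)-F(w)\le F^\circ(w\wedge w^\circ)-F^\circ(w)\le F^\circ(w^\circ)-F^\circ(w\vee w^\circ)\le0.$$
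By uniqueness, $w\le w^\circ$. Equation (3) gives $\min F=1-\frac1N\sum_iz_i$, and likewise for $F^\circ$. Therefore
$$\tfrac1N\|z-z^\circ\|_1=\min F-\min F^\circ\le\sum_j(p_j-p_j^\circ)\pi_j(w^\circ)\le2\kappa/a.$$
The last of the three moves is handled identically.

For the middle move, we may now assume that both markets have arrival vector $p=p^\circ$. On its support, $|\log y_{ij}-\log y'_{ij}|\le\varepsilon':=\varepsilon/a$.

**The bound $\varepsilon\sqrt q$.** Let $q$ be finite. Interpolate $\ell_j=(\log y_{ij})_i$ linearly between the two markets over a unit time interval. As a function of $z+\ell_j$, the price $\pi_j$ has Hessian
$$H_j=\pi_j\big[q(\operatorname{diag}f_j-f_jf_j^\top)+f_jf_j^\top\big],\qquad f_j=(f_{ij})_i .$$
It satisfies $\pi_j\operatorname{diag}f_j\preceq H_j\preceq q\pi_j\operatorname{diag}f_j$. By (3), $\sum_jp_jH_j\succeq I/N$ at the minimizer.

The implicit function theorem therefore applies and gives $\sum_jp_jH_j(\dot z+\dot\ell_j)=0$. Multiply by $\dot z^\top$ and apply Cauchy–Schwarz to get
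$$\tfrac1N\|\dot z\|_2^2\le\sum_jp_j\,\dot z^\top H_j\dot z\le\sum_jp_j\,\dot\ell_j^\top H_j\dot\ell_j\le q\varepsilon'^2 .$$
Thus $\|z-z'\|_1/N\le\varepsilon'\sqrt q$. Since $q\le2\log N/\xi$, this proves (c).

**The bound $\sqrt\varepsilon$.** Let $q=\infty$. We use strong convexity of the dual, as in Gao et al. (2021). On the box (4), $F$ is $a^2/(4N)$-strongly convex and $|F-F'|\le2\varepsilon/a$. Hence
$$\frac{a^2}{8N}\|w-w'\|_2^2\le F(w')-F(w)\le4\varepsilon/a .$$
This gives $\|z-z'\|_1/N\le C\sqrt\varepsilon$.

**The bound $N\varepsilon$.** Again let $q=\infty$. List the numbers $z_i'-z_i$ in decreasing order, stopping before the first drop larger than $2\varepsilon'$. Let $A$ be the set of listed items, and let $s$ be the last listed value. Let $J$ be the set of types that $f$ assigns, at least in part, to $A$.

For $j\in J$, we have $\pi_j'\ge e^{s-\varepsilon'}\pi_j$. For $k\notin A$, we have $w_k'y_{kj}'<e^{s-\varepsilon'}\pi_j$. So $f'$ assigns $J$ entirely to $A$, and (3) yields
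$$|A|/N\ge\sum_{j\in J}p_j\pi_j'\ge e^{s-\varepsilon'}\sum_{j\in J}p_j\pi_j\ge e^{s-\varepsilon'}|A|/N.$$
Thus $s\le\varepsilon'$ and $\max_i(z_i'-z_i)\le2N\varepsilon'$. Exchanging the two markets completes the proof of (b). ∎

## B. Proof of Theorem 3

**Perturbation.** Between $(\varepsilon,\kappa)$-close markets, the user part of $V(x)$ changes by at most $2\varepsilon+2\kappa$. By (2), the item part changes by at most $\|u-u'\|_1+\Delta$, and revenue changes by at most $\Delta$. So there is a constant $C_0$ such that, for all $x$,
$$|\mathrm{rev}(x)-\mathrm{rev}'(x)|,\ \ |V(x)-V'(x)|\ \le\ C_0\big(\omega(\varepsilon)+\kappa\big).\tag{5}$$

**Good event.** The exploration rounds, and the items displayed in them, depend only on the arrival sequence. Condition on that sequence. The purchases in those rounds are then independent, and
$$\phi^\top(\Sigma^{-1}v-\beta)=\sum_s\phi^\top\Sigma^{-1}\phi_s\,(z_s-\phi_s^\top\beta)-\phi^\top\Sigma^{-1}\beta,$$
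where $s$ ranges over past exploration rounds.

The squared coefficients in the sum total at most $\|\phi\|^2_{\Sigma^{-1}}$. The last term is at most $\|\phi\|_{\Sigma^{-1}}$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$|\hat y_{ij}-y_{ij}|\le2\sqrt L\,\|\phi_{ij}\|_{\Sigma^{-1}}\qquad\text{for all }i,j,t.$$

For $t\ge2$, we have $\mathbb E\|\hat p-p\|_1\le\sqrt{M/(t-1)}$. McDiarmid's inequality then gives $\|\hat p-p\|_1\le\Gamma_t$ for all $t$, with probability at least $1-1/T$. Failure of either event contributes $O(1/T)$ to the regret.

**Regret in one round.** On the good event, the true and estimated markets are $(\varepsilon,\hat p(\mathcal U_t)+\Gamma_t)$-close. By (5), an optimizer of (FAIR) is feasible in step (b). Applying (5) again gives
$$\mathrm{rev}^\star-\mathrm{rev}(\hat x_t)\le2\eta_t,\qquad V(\hat x_t)\le2\eta_t.$$
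The allocation $x_t$ differs from $\hat x_t$ only on $\mathcal U_t$, which adds at most $2p(\mathcal U_t)$ to either quantity. Both are therefore at most $C(\omega(\varepsilon)+p(\mathcal U_t)+\Gamma_t)$.

**Summation.** The sum $\sum_t\mathbb E\,p(\mathcal U_t)$ is the expected number of exploration rounds. Each such round multiplies $\det\Sigma$ by at least $1+\varepsilon^2/(4L)$, while $\det\Sigma\le(1+Td)^d$ throughout. There are thus at most $8dL^2/\varepsilon^2$ of them. Also, $\frac1T\sum_t\Gamma_t\le C\sqrt{ML/T}$. This proves the general bound.

The table follows from Theorem 1 by balancing the first two terms. If the balancing value of $\varepsilon$ exceeds one, the claimed bound is trivial. ∎

## C. Proof of Theorem 2

### C.1. House Markets

Fix $\delta\in(0,1)$. It will be $\delta^{\mathtt I}$ in Appendix D, and it may be taken to be $1/2$ for Theorem 2. Set $K=\lceil2/(1-\delta)\rceil$ and $\rho=1/K$.

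A *house market* has the following structure.

- There is a house item $0$ with $r_0=1$, and a set $S$ of *sellers* with $r_i=0$.
- Types are *ordinary*, with total probability $1-\rho$, or *premium*, with total probability $\rho$.
- The house has $y_{0j}=1/4$ on ordinary types and $y_{0j}=3/4$ on premium types.
- Sellers' purchase probabilities lie in an interval $[y_-,y_+]\subseteq[1/3,1/2]$ with $y_+\le(1+\rho)y_-$.

Zero revenues are only a convenience. Replacing them by a small $r>0$ changes the revenue regret by at most $r$.

### C.2. The Street Construction

Let $\gamma>0$ be a sufficiently small absolute constant. In this subsection, $O(\cdot)$ hides absolute constants that do not depend on $\gamma$ or $K$. Take an integer $B\ge1/\gamma$ and an even integer $n\ge K^2/\gamma$. Put
$$\sigma=\gamma/n^2,\qquad\zeta=\sigma n=\gamma/n.$$

There are $B$ streets, and street $\ell$ has a sign $s_\ell\in\{\pm1\}$. For each $k\in[n]$, street $\ell$ contains:

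- a seller $(\ell,k)$ at position $k$;
- an ordinary type at position $k$, with probability $(1-\rho)/(Bn)$;
- a premium type at position $k+s_\ell K$, with probability $\rho/(Bn)$.

Types are labeled by $\ell$, $k$ and their class, so the labels do not reveal the signs. For a seller $i$ and a type $j$, define
$$D(i,j)=\begin{cases}\max\{|\mathrm{pos}(j)-\mathrm{pos}(i)|,\ 1/2\}&\text{on the same street},\\ 4n&\text{otherwise},\end{cases}\qquad y_{ij}=\tfrac12-\sigma D(i,j).$$
Then $y_{ij}\in[1/2-4\zeta,1/2]$, so adding the house item gives a house market.

Flipping $s_\ell$ changes only the entries between sellers and premium types of street $\ell$. It changes each by at most $2K\sigma$.

For $v\in\mathbb R^S$, define the tilt of street $\ell$ by
$$\psi_\ell(v)=\sum_{k>n/2}v_{\ell,k}-\sum_{k\le n/2}v_{\ell,k}=\sum_{k=1}^{n-1}\min\{k,n-k\}\,(v_{\ell,k+1}-v_{\ell,k}).\tag{6}$$

**Lemma 1 (Forced tilt).** Suppose the rule is $\xi$-EFPO with $\xi\le\gamma\sigma$. For every sign vector $s$, its entitlements satisfy
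$$u_0\le3\rho/4,\qquad|\psi_\ell(u)|=O(\zeta/B)\ \text{ for all }\ell,\qquad\sum_\ell s_\ell\psi_\ell(u)\ge\zeta/10.$$

*Proof.* Let $f$ be as in Definition 2. Write $o_i=O_i(f)$ and $m_i=\sum_jp_jf_{ij}$. For a function $h$ on seller–type pairs, write $\mu(h)=\sum_{i\in S,j}p_jf_{ij}h(i,j)$.

**Step 1: audiences are nearly equal.** For any item $i$ and seller $k$, (EF) gives
$$(\tfrac12-4\zeta)\,m_i\le(1+\xi)u_k\le(1+\xi)m_k/2.$$
Hence $m_0\le2/(Bn)\le2\zeta$, and every seller satisfies
$$m_i=\frac{1+O(\zeta)}{Bn},\qquad u_i,\ o_i=\frac{1+O(\zeta)}{2Bn}.\tag{7}$$
The first two claims follow. This step uses only that sellers' purchase probabilities lie in $[1/2-4\zeta,1/2]$.

**Step 2: a reference allocation.** Let $s(\cdot)$ denote the sign of the street of a seller or type. Define
$$\tau(i,j)=s(j)\,\mathrm{pos}(j)-s(i)\,\mathrm{pos}(i),\qquad g=D-\tau.$$
On a common street, $\tau$ is an integer and $D=\max\{|\tau|,1/2\}$. Across streets, $|\tau|\le3n$. So $g=0$ on same-street pairs with $\tau\ge1$, and $g\ge1/2$ on all other pairs.

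Call $1/(Bn)$ a unit of mass. On a street with sign $+1$, define an allocation $x^\circ$ as follows.

- Each position $k\in\{K+1,\dots,n\}$ holds one unit, which goes to seller $k-1$.
- The positions above $n$ hold $K\rho=1$ unit, which goes to seller $n$.
- Positions $1,\dots,K$ hold $K-1$ units, which are shared equally by sellers $1,\dots,K-1$.

Use the mirror image on streets with sign $-1$. Every seller receives exactly one unit. Define $\mu^\circ$ from $x^\circ$ as $\mu$ was defined from $f$. The function $g$ vanishes in the first two cases and is at most $2K$ in the third. Thus
$$\mu^\circ(g)\le2K^2/n\le2\gamma.\tag{8}$$

**Step 3: efficiency bounds the average distance.** Let $G=\mu(D)-\mu^\circ(D)$. We claim that $G\le O(\gamma)$.

Consider the allocation that gives the house $f_{0j}$ and gives seller $i$ the share $(1-f_{0j})x^\circ_{ij}$. Let $v_i$ be the sellers' outcomes under it. Sellers receive total mass $1-m_0$, both here and under $f$. Using this and (7),
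$$\sum_{i\in S}(v_i-o_i)\ge\sigma G,\qquad\sum_{i\in S}|v_i-o_i|=O(\zeta).$$

Scale down the audience of each seller with $v_i>o_i$ until its outcome is $o_i$. This frees mass at least $2\sum_i(v_i-o_i)^+$. Raising the other sellers to $o_i$, with arbitrary users, requires mass at most $(2+O(\zeta))\sum_i(o_i-v_i)^+$. The freed mass exceeds the required mass by at least $2\sigma G-O(\zeta^2)$.

Suppose this excess were larger than $4\xi$. Since $\sum_io_i\le1$, we could give every item, including the house, additional mass larger than $4\xi o_i$. All purchase probabilities are at least $1/4$, so every outcome would exceed $(1+\xi)o_i\ge(1+\xi)u_i$. This contradicts (PO).

Hence $2\sigma G\le4\xi+O(\zeta^2)$. Since $\xi\le\gamma\sigma$ and $\zeta^2=\gamma\sigma$, the claim follows.

**Step 4: almost all users are served from one side.** The function $\tau$ is a function of $j$ minus a function of $i$, each bounded by $2n$. By Step 1, the seller marginals of $\mu$ and $\mu^\circ$ differ by $O(\zeta)$ in $\ell_1$, and so do their type marginals. Therefore
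$$|\mu(\tau)-\mu^\circ(\tau)|=O(n\zeta)=O(\gamma).$$
Combining this with Step 3 and (8) gives
$$\mu(g)=\mu(D)-\mu(\tau)\le\mu^\circ(g)+O(\gamma)=O(\gamma).\tag{9}$$

**Step 5: envy accumulates.** For a seller $i=(\ell,k)$, let $i^+=(\ell,k+s_\ell)$ when this seller exists. For every type $j$,
$$D(i,j)-D(i^+,j)\ge\tfrac12-3g(i,j).$$
Indeed, the left side is at least $1/2$ when $g=0$. Otherwise it is at least $-1$, and $g\ge1/2$.

Let $g_i=\sum_jp_jf_{ij}g(i,j)$. Applying (EF) to $i^+$ and the audience of $i$ gives
$$(1+\xi)u_{i^+}\ge o_i+\sigma(m_i/2-3g_i).$$
Now use $o_i\ge u_i$, $\xi\le\gamma\sigma$ and (7) to get
$$u_{i^+}-u_i\ge\sigma\Big(\frac{1/2-O(\gamma)}{Bn}-3g_i\Big).$$

By (6), $s_\ell\psi_\ell(u)$ is a weighted sum of these differences over distinct sellers $i$. The weights total $n^2/4$, and each is at most $n/2$. Summing over streets and using (9),
$$\sum_\ell s_\ell\psi_\ell(u)\ge\sigma\Big(\frac n4\big(\tfrac12-O(\gamma)\big)-\frac{3n}2\mu(g)\Big)\ge\zeta\big(\tfrac18-O(\gamma)\big).$$
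This is at least $\zeta/10$ for small $\gamma$. ∎

From now on, $\gamma$ is fixed.

### C.3. Completing the Proof

Take $B=\lceil1/\gamma\rceil$, and let $n$ be the largest even integer at most $\gamma\nu/4$. For $\nu\ge C$, we have $n\ge K^2/\gamma$, and there are at most $\nu$ items and $\nu$ types. Moreover, $\varepsilon,\xi\le\nu^{-2}\le\gamma\sigma$.

Consider the two markets in which all signs are $+1$ and all signs are $-1$. Their purchase probabilities differ by at most $2K\sigma$. By Lemma 1, their seller entitlements $u_S$ differ by at least $\zeta/5$ in $\ell_1$.

Divide the segment between the two matrices $y$ into $\lceil2K\sigma/\varepsilon\rceil\le4K\sigma/\varepsilon$ equal steps. By the triangle inequality, some consecutive pair satisfies
$$\|y-y'\|_\infty\le\varepsilon,\qquad\|u_S-u'_S\|_1\ge\frac{n\varepsilon}{20K}\ge c\,\nu\varepsilon.\tag{10}$$
This proves Theorem 2. ∎

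Both markets in (10) are house markets, and they differ only in seller–premium entries. By Step 1 of Lemma 1, both have $u_0\le3\rho/4$.

## D. Proof of Theorem 4

### D.1. From Regret to Estimation

Let $\delta=\delta^{\mathtt I}$. In a house market, let $e(x)$ be the mass of premium users shown a seller. Let $A_i(x)$ be the outcome that seller $i$ obtains from ordinary users.

**Lemma 2.** In a house market with $u_0\le3\rho/4$, every allocation satisfies
$$\mathrm{rev}^\star-\mathrm{rev}(x)+\tfrac54V(x)\ \ge\ \tfrac18e(x)+\tfrac12\|A(x)-\delta u_S\|_1 .$$

*Proof.* Let $X=\sum_{i\in S}(A_i(x)-\delta u_i)^+$ and $Y=\sum_{i\in S}(\delta u_i-A_i(x))^+$. Modify $x$ in three stages.

1. Give all premium users to the house. Revenue rises by $3e(x)/4$.
2. Scale each overserved seller down to $\delta u_i$, and give the freed users to the house. This frees mass at least $2X$, so revenue rises by at least $X/2$.
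3. Raise each underserved seller to $\delta u_i$ with ordinary users taken from the house. This uses mass at most $3Y$, so revenue falls by at most $3Y/4$.

The third stage never runs out of ordinary users. Since $\sum_{i\in S}u_i\le y_+$, the sellers occupy mass at most
$$\delta y_+/y_-\le(1-2\rho)(1+\rho)<1-\rho$$
throughout that stage.

The house ends with outcome at least $3\rho/4\ge u_0$, so the final allocation is feasible for (FAIR). Hence
$$\mathrm{rev}^\star-\mathrm{rev}(x)\ge\tfrac34e(x)+\tfrac12X-\tfrac34Y.$$
Premium users contribute at most $e(x)/2$ to sellers' outcomes, so $V(x)\ge Y-e(x)/2$. Adding $5/4$ times this inequality proves the lemma. ∎

Now consider a family of such markets that differ only in seller–premium entries. Put
$$\bar x=\frac1T\sum_tx_t,\qquad\bar e=e(\bar x),\qquad\hat u=A(\bar x)/\delta.$$
The map $A$ is the same throughout the family, so $\hat u$ is a statistic of the history. Since $V$ is convex, $V(\bar x)\le\mathcal R_F$. Lemma 2 then gives, in each market,
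$$\mathrm{Reg}\ge c\,\mathbb E\big[\bar e+\|\hat u-u_S\|_1\big].\tag{11}$$

The expected number of seller–premium displays is $T\,\mathbb E\bar e$. Suppose $\theta$ and $\theta'$ differ only on a set $H$ of seller–premium pairs, and by at most $\varepsilon$ there. Let $n_H$ count the displays in $H$.

The relative entropy between the laws of the two histories is the expected sum of the per-round relative entropies (Lattimore and Szepesvári 2020, Lemma 15.1). For Bernoulli means in $[1/3,1/2]$, each display in $H$ contributes at most $9\varepsilon^2/2$. Pinsker's inequality yields
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\tfrac32\,\varepsilon\sqrt{\mathbb E_\theta n_H}.\tag{12}$$

Suppose also that $\mathbb E_\theta n_H\le T\,\mathbb E_\theta\bar e/k$ for some $k\ge1$. Then either $\mathbb E_\theta\bar e\ge k/(9\varepsilon^2T)$, or the distance in (12) is at most $1/2$. In the second case, the expected errors of $\hat u$ in the two markets sum to at least $\|u_S-u_S'\|_1/2$. By (11), one of the two markets has
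$$\mathrm{Reg}\ge c\min\Big\{\frac k{\varepsilon^2T},\ \|u_S-u_S'\|_1\Big\}.\tag{13}$$

### D.2. Proof of Part (a)

We use Assouad's method. Take $d-1$ groups of $\lceil1/\gamma\rceil$ streets, and give all streets in group $h$ the same sign $s_h$. Each entry of $y$ depends on at most one sign. So $y$ is affine in $s\in\{\pm1\}^{d-1}$, and the family has common $d$-dimensional features.

Let $n$ be the smallest even integer at least $(K^2/\gamma)(T/d)^{1/5}$. Then $N,M\le Cd^{4/5}T^{1/5}$. The hypothesis on $\xi$ gives $\xi\le\gamma\sigma$, so Lemma 1 applies.

Let $\Psi_h$ be the sum of $\psi_\ell$ over the streets in group $h$. By Lemma 1, $|\Psi_h(u)|\le C\zeta/d$ for every $s$. Let $Z_h$ be $\Psi_h(\hat u)$ clipped to this range. Then
$$\|\hat u-u_S\|_1\ge\sum_h|Z_h-\Psi_h(u)|\ge\frac\zeta{10}-\sum_hs_hZ_h .\tag{14}$$

Draw $s$ uniformly at random. Let $n_h$ count the seller–premium displays within group $h$. Pair each $s$ with the vector obtained by flipping $s_h$, and apply (12) with $\varepsilon=2K\sigma$. By Jensen's inequality,
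$$\mathbb E[s_hZ_h]\le\frac{C\zeta}d\,\sigma\sqrt{\mathbb En_h}.$$
Since $\sum_h\mathbb En_h\le T\,\mathbb E\bar e$, Cauchy–Schwarz and (14) give
$$\mathbb E\|\hat u-u_S\|_1\ge\frac\zeta{10}-C\zeta\sigma\sqrt{T\,\mathbb E\bar e/d}.$$

So either $\mathbb E\bar e\ge cd/(\sigma^2T)$ or $\mathbb E\|\hat u-u_S\|_1\ge\zeta/20$. By (11), some sign vector has
$$\mathrm{Reg}\ge c\min\Big\{\frac{dn^4}T,\ \frac1n\Big\}\ge c\,(d/T)^{1/5}.\qquad∎$$

### D.3. Proof of Part (b)

Set $\varepsilon=(\nu T)^{-1/3}$. This is at most $\nu^{-2}$ because $\nu\le T^{1/5}$. Take the two markets in (10), with features $\phi_{ij}=(y_{ij},y_{ij}')$. Inequality (13) with $k=1$ gives
$$\mathrm{Reg}\ge c\min\{1/(\varepsilon^2T),\ \nu\varepsilon\}=c\,(\nu^2/T)^{1/3}.\qquad∎$$

### D.4. Proof of Part (c)

Let $k=d-1$ and $\varepsilon=(\rho/3)(d/T)^{1/3}$. Take $k$ groups of $6K$ sellers, $k$ equally likely premium types and one ordinary type. Index the groups and the premium types by $\mathbb Z_k$.

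In the base market, every seller entry equals $1/3$. In alternative $h\in\mathbb Z_k$, for every $\ell$, the entries between group $\ell$ and premium type $\ell+h$ are raised by $\varepsilon$. These are house markets with common $d$-dimensional features.

In each market, all sellers have the same entitlement. The house's entitlement is at most $9/4$ times as large, so
$$u_0\le\frac9{8|S|}\le\frac{3\rho}{16}.$$

In the base market, put $m=4u_0/3\le\rho/4$. This is the least mass that delivers $u_0$ to the house. Maximality of $\lambda$ gives $\sum_{i\in S}u_i=(1-m)/3\ge1/4$.

In an alternative, give the house premium mass $(1+\rho\varepsilon)m$, spread evenly over the premium types. Share each remaining premium type equally within the group it favors, and share the ordinary type equally among all sellers. The sellers receive equal outcomes, with total at least
$$\frac{1-(1+\rho\varepsilon)m}3+\frac{\rho\varepsilon}2\ \ge\ (1+\rho\varepsilon)\frac{1-m}3 .$$

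Thus $(1+\rho\varepsilon)u$ is attainable in the alternative. Maximality of $\lambda'$ implies that some item has $u_i'\ge(1+\rho\varepsilon)u_i$. Since $b_0'=b_0$ and $b_i'\ge b_i$ for sellers, the sellers satisfy this inequality in any case. Hence $\|u_S-u_S'\|_1\ge\rho\varepsilon/4$.

The alternatives perturb disjoint sets of pairs. In the base market, one of these sets receives at most a $1/k$ share of the expected seller–premium displays. Applying (13) to that alternative gives
$$\mathrm{Reg}\ge c\min\{k/(\varepsilon^2T),\ \varepsilon\}\ge c\,(d/T)^{1/3}.\qquad∎$$
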